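# Decoding Quadratic Phases and Fitting Two Hidden Layer Neural Nets from Queries in Gaussian Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to find the units of a two hidden layer network when error is measured under the standard Gaussian distribution on $\mathbb R^d$ and noisy responses can be requested at chosen inputs. The main result is a quadratic Goldreich–Levin theorem in Gaussian space. In time polynomial in $d$ and $1/\epsilon$, it produces a list of $\epsilon^{-O(1)}$ quadratic phases. Every quadratic phase $e^{iq}$ with $\operatorname{Var}q\le\epsilon^{-2}$ and correlation at least $\epsilon$ with the target has correlation $\epsilon^{O(1)}$ with a member of the list. For bounded responses, this leads to a two hidden layer step network with regret $\epsilon$ against the convex hull of signed ellipsoid indicators, computed with $d^{O(1)}\epsilon^{-O(\ln(1/\epsilon))}$ queries and operations. In contrast, for $C/\sqrt d\le\epsilon\le c$, a single hidden layer with freely chosen activations needs $(d\epsilon^2)^{\Theta(1/\epsilon^2)}$ units to approximate one ball to squared error $\epsilon$.

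## I. Introduction

Let $\phi(z)=1_{\{z>0\}}$. Step networks on $\mathbb R^d$ with one and two hidden layers are the functions

$$\sum_{i=1}^T c_i\phi(a_i\cdot x-b_i),\tag{1}$$

$$\sum_{i=1}^{T_1}c_i\,\phi\Big(\sum_{j=1}^{T_2}\omega_{ij}\phi(a_{ij}\cdot x-b_{ij})-d_i\Big).\tag{2}$$

Cheang and Barron [1], using their approximation of balls [2], gave a risk bound of order $d^{3/2}V^2(\ln N/N)^{1/4}$ for penalized least squares over (2). Here $N$ is the sample size and $V$ is the variation of the target with respect to ellipsoids. Their work leaves two questions. Can the units be found without a search that is exponential in $d$? And how much is lost with a single hidden layer?

We take up both questions for the standard Gaussian measure $\gamma$. Write $\langle f,g\rangle=\mathbb E f\bar g$ and $\|\cdot\|$ for the inner product and norm of $L_2(\gamma)$. An *oracle* for $g$ answers each query $x$ with a fresh random value $G(x)$ of mean $g(x)$. Operations are counted in real arithmetic, with unit cost for elementary functions and random draws and cubic cost for eigendecompositions. The letters $C,c$ denote positive absolute constants that may change from line to line.

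Polynomial regression competes with ellipsoids in time $d^{\mathrm{poly}(1/\epsilon)}$ [3], [4]. For random samples there is cryptographic evidence that the exponent must grow, already for one unit [5]. With queries, Diakonikolas *et al.* [6] reach $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$ for regular functions of a few linear forms, and Liu [7] recovers sums of ridge functions. An ellipsoid generally belongs to neither class.

The search for an ellipsoid is a real, quadratic version of the Goldreich–Levin problem [8]. Over $\mathbb F_2^n$ the quadratic problem was treated in [9], [10], and solved in polynomial time in [11] through an algorithmic Freiman–Ruzsa theorem. Arulandu *et al.* [12] study a related problem for copies of a bosonic quantum state. On the second question, Safran and Shamir [13] proved an exponential lower bound for balls at inverse polynomial accuracy under a specially constructed distribution; see also [14].

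Our proof uses no additive combinatorics. It borrows the guessing of phases from [8], and differencing and the Lagrangian viewpoint from [9], [10]. It also uses stochastic localization [15], information bounds for Bayes forecasts [16], [17], sequential low rank truncation [18], [19], and greedy fitting [20]. The main new step is Proposition 1, which recovers a symmetric matrix from a procedure that is only rarely correct.

## II. Main Results

### A. Summary

Theorem 1 locates in polynomial time all quadratic phases of bounded frequency that correlate with a given function. The list size and the accuracy do not depend on the dimension. Theorem 2 determines, up to a constant in the exponent, the number of ridge functions needed for a ball. Theorem 3 applies Theorem 1 to fit a network of the form (2), in time polynomial in $d$ and quasi-polynomial in $1/\epsilon$.

### B. A Decoding Theorem

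A *quadratic* is a real polynomial $q(x)=\frac12x^TAx+b\cdot x+q(0)$ with $A$ symmetric. Its variance is $\frac12\|A\|_F^2+|b|^2$.

**Theorem 1.** Let $0<\epsilon\le1/8$, and let $g:\mathbb R^d\to\mathbb C$ have an oracle with $\mathbb E|G(X)|^2\le1$ for $X\sim\gamma$. Call a quadratic $q$ *heavy* if

$$\operatorname{Var}q\le\epsilon^{-2}\quad\text{and}\quad|\langle g,e^{iq}\rangle|\ge\epsilon .$$

i. An algorithm using $(d/\epsilon)^C$ queries and operations returns a list of at most $\epsilon^{-C}$ quadratics. With probability at least $0.9$, for every heavy $q$ the list contains a $\hat q$ with

$$|\langle e^{i\hat q},e^{iq}\rangle|\ge\epsilon^C .$$

ii. Let $\tau=\epsilon^{C\ln(1/\epsilon)}$. If a heavy quadratic exists, an algorithm using $(d/\tau)^C$ queries and operations returns, with probability at least $\tau$, a quadratic $\tilde q$ with $\operatorname{Var}\tilde q\le\tau^{-2}$ and $|\langle g,e^{i\tilde q}\rangle|\ge\tau$.

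### C. Remark

For symmetric $E$ put $\Lambda(E)=\ln\det(I+E^2)$. A Gaussian integral gives

$$\big|\mathbb E\,e^{i(X^TEX/2+\beta\cdot X)}\big|=\exp\Big(-\tfrac14\Lambda(E)-\tfrac12\beta^T(I+E^2)^{-1}\beta\Big).\tag{3}$$

Thus part i recovers $A$ up to a matrix of rank $O(\ln(1/\epsilon))$ plus a matrix of squared Frobenius norm $O(\ln(1/\epsilon))$. The matrix $A$ itself may have full rank and Frobenius norm $1/\epsilon$. Part ii needs a further argument, because a listed phase can be orthogonal to $g$.

### D. The Size of Single Hidden Layer Networks

Let $T(d,\epsilon)$ be the least $T$ for which some sum $\sum_{i\le T}g_i(a_i\cdot x)$ is within squared $L_2(\gamma)$ distance $\epsilon$ of $1_{\{|x|^2\le d\}}$. The summands may be any square integrable ridge functions.

**Theorem 2.** For $C/\sqrt d\le\epsilon\le c$,

$$c\,\epsilon^{-2}\ln(d\epsilon^2)\le\ln T(d,\epsilon)\le C\epsilon^{-2}\ln(d\epsilon^2).$$

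The lower bound applies to every estimator of the form (1), whatever its weights and however it is computed.

### E. Fitting Two Hidden Layer Networks

Let $V_f$ be the infimum of the $V>0$ for which $f/V$ lies in the closed convex hull of the functions $\pm1_{\{p>0\}}$, with $p$ quadratic. It is at most the variation of $f$ with respect to ellipsoids or half-spaces.

**Theorem 3.** Suppose a query at $x$ returns $Y\in[-1,1]$ with mean $f^*(x)$, and let $0<\epsilon\le1/8$. An algorithm using $d^C\epsilon^{-C\ln(1/\epsilon)}$ queries and operations returns a network $\hat f$ of the form (2) with

$$\mathbb E\|f^*-\hat f\|^2\le\inf_f\big\{\|f^*-f\|^2+\epsilon V_f\big\}+\epsilon .\tag{4}$$

No structure is assumed of $f^*$, and the algorithm is not given $V_f$. At $\epsilon=e^{-\sqrt{\ln d}}$ it runs in polynomial time, whereas single hidden layer networks of polynomial size have error bounded away from zero on a ball. At $\epsilon=C/\sqrt d$ it runs in time $d^{O(\ln d)}$, whereas a single hidden layer needs $e^{cd}$ units.

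## III. Proofs

### A. Conventions

Below, $K\ge2$ is a parameter, and *efficient* means using at most $d^Ce^{CK}$ queries and operations. A run that would exceed its budget is stopped and returns zero. We use five facts.

**(F1)** If $\xi\le1$ and $\mathbb E\xi\ge2a>0$, then $P(\xi\ge a)\ge a$.

**(F2)** If $\mathbb E|G(X)|^2\le1$, the mean $g^M$ of the truncated oracle $G1_{\{|G|\le M\}}$ satisfies $\|g^M\|\le1$ and $\mathbb E|g-g^M|\le1/M$. So correlations with phases change by at most $1/M$.

**(F3)** Let $w_n$ be the squared norm of the degree $n$ Hermite component of $g$. For $\rho$-correlated standard Gaussian vectors $X,X'$,

$$\mathbb E g(X)\overline{g(X')}=\sum w_n\rho^n,\qquad\mathbb E\nabla g(X)\cdot\overline{\nabla g(X')}=\sum nw_n\rho^{n-1},$$

the second when $\nabla g\in L_2(\gamma)$.

**(F4)** A real Gaussian polynomial of degree $n$ satisfies $\|p\|_s\le(s-1)^{n/2}\|p\|$ for $s\ge2$ [21]. Hence a quadratic satisfies $P(|p|>t\|p\|)\le Ce^{-ct}$. A nonzero quadratic also satisfies $P(|p|\le a\|p\|)\le C\sqrt a$ [22].

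**(F5)** Let $u$ be continuous and piecewise smooth with period $4L$. Suppose $|u|\le M$ and $u'$ has total variation at most $M/L$ per period. Its Fourier coefficients are then at most $CM/(1+n^2)$. So if $p$ is real, $\mathbb E|g|\le1$ and $|\mathbb E g\,u(p)|\ge a$, then $|\mathbb E g\,e^{i\pi np/(2L)}|\ge ca/M$ for some integer $|n|\le CM/a$.

For $F(z)=\sum c_\alpha z^\alpha$ on $\mathbb C^d$, put

$$\|F\|_*^2=\sum\alpha!\,|c_\alpha|^2,\qquad \mathcal WF(x)=\mathbb E_{y\sim\gamma}F(x+iy).$$

The map $\mathcal W$ sends monomials to Hermite polynomials, so $\|\mathcal WF\|=\|F\|_*$. Also $\|F\|_*^2=\mathbb E|F((x+iy)/\sqrt2)|^2$ for independent $x,y\sim\gamma$, and $\partial/\partial z_a$ is adjoint to multiplication by $z_a$.

### B. Finding a Linear Frequency

**Lemma 1.** Let $g$ have an oracle bounded by one. Suppose $|\beta|\le e^K$ and $|\langle g,e^{i\beta\cdot x}p\rangle|\ge e^{-K}$ for a polynomial $p$ of degree at most $K$ with $\|p\|\le1$. Then an efficient algorithm returns, with probability at least $e^{-CK}$, a vector $\hat\beta$ with $|\hat\beta-\beta|^2\le CK$.

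*Proof.* Let $\sigma=e^{-2K}/4$, $\rho=\sqrt{1-\sigma^2}$ and $g_\rho(x)=\mathbb E g(\rho x+\sigma V)$ with $V\sim\gamma$. For $h=e^{i\beta\cdot x}p$, the Hermite expansion gives $\|h_\rho-h\|\le\sigma\|\nabla h\|\le e^{-K}/2$. Also

$$\nabla g_\rho(x)=(\rho/\sigma)\,\mathbb E\,Vg(\rho x+\sigma V)$$

has length at most $1/\sigma$. So the Hermite weights of $\tilde g=g_\rho e^{-i\beta\cdot x}$ satisfy

$$\sum_{n\le K}w_n\ge e^{-2K}/4,\qquad\sum nw_n\le25e^{4K}.$$

Draw $x_1,\dots,x_k\sim\gamma$ and uniform angles $\theta_1,\dots,\theta_k$, and put

$$f(y)=2^{-k}\sum_{s\in\{\pm1\}^k}e^{-is\cdot\theta}\,g_\rho\Big(\frac y{\sqrt2}+\frac{\sum_js_jx_j}{\sqrt{2k}}\Big).$$

Then $f=e^{i\beta\cdot y/\sqrt2}\tilde f$, where $\tilde f$ is defined in the same way from $\tilde g$ and the angles $\eta_j=\theta_j-\beta\cdot x_j/\sqrt{2k}$. These angles are uniform and independent of the $x_j$.

Let $\mathbb E^*$ denote expectation after tilting by the density $\prod_j(1+\cos2\eta_j)\le2^k$, so that $\mathbb E^*e^{\pm2i\eta_j}=1/2$. Sign vectors at Hamming distance $H$ give arguments with correlation $1-H/k$. By (F3),

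$$\mathbb E^*\|\tilde f\|^2=(3/4)^k\sum w_n\mu_n,\qquad\mathbb E^*\|\nabla\tilde f\|^2=\tfrac12(3/4)^k\sum nw_n\mu_{n-1},$$

where $\mu_n=\mathbb E(1-H/k)^n$ and $H\sim\mathrm{Bin}(k,1/3)$.

We have $\mu_n\ge\mu_1\mu_{n-1}=\frac23\mu_{n-1}$, and $\mu_n\le\mathbb Ee^{-H}\le0.8^k$ for $n\ge k$. Hence $S=\sum w_n\mu_n\ge e^{-3K}/4$. For $k=\lceil CK\rceil$,

$$\sum nw_n\mu_{n-1}\le\tfrac32kS+25e^{4K}0.8^k\le2kS .$$

Apply (F1) to $\|\tilde f\|^2-\|\nabla\tilde f\|^2/(2k)$ and remove the tilt. With probability at least $e^{-CK}$ we have both $\|f\|^2\ge e^{-CK}$ and $\|\nabla\tilde f\|^2\le2k\|f\|^2$. On that event,

$$\big|\sqrt2\,\operatorname{Im}\mathbb E[\bar f\nabla f]/\|f\|^2-\beta\big|^2\le4k .$$

The numerator and denominator have unbiased two-query estimates with second moments at most $d/\sigma^2$. Averaging computes the ratio efficiently to within one, with probability at least $1/2$. ∎

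### C. Finding a Symmetric Matrix

**Proposition 1.** Suppose a randomized procedure maps each $x\in\mathbb R^d$ to a vector $\Xi\in\mathbb R^d$. Let $A$ be symmetric with $\|A\|_F\le e^K$. Suppose that, on input $X\sim\gamma$, the event

$$\mathcal S=\{|\Xi-AX|^2\le K\}$$

has probability at least $e^{-K}$. Then an efficient algorithm calling the procedure returns, with probability at least $e^{-CK}$, a symmetric $\hat A$ with $\Lambda(A-\hat A)\le CK$.

We observe one pair $(X,\Xi)$ through artificial noise that decreases over $O(K)$ rounds. If the pair lies near the graph of $A$, forecasts based on the procedure stay close to forecasts based on that graph. The latter are linear in the observation, so regression reveals the graph. The next lemma bounds the discrepancy summed over all rounds, which is what keeps the cost polynomial.

**Lemma 2.** Let $dW=b\,dt+dB$, where $B$ is a Brownian motion. Let $b,u^1,\dots,u^n$ be progressively measurable and almost surely square integrable. Put

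$$L^i_t=\exp\Big(\int^t(u^i-b)\cdot dB-\frac12\int^t|u^i-b|^2\Big),\qquad\bar L_t=\frac1n\sum_iL^i_t,\qquad a_t=\frac{\sum_iL_t^iu_t^i}{\sum_iL_t^i}.$$

With probability at least $1-e^{-x}$, for all $t$,

$$\int^t|a-b|^2\le4\ln(1/\bar L_t)+8x .$$

*Proof.* Since $d\bar L=\bar L(a-b)\cdot dB$, the process $\bar L_t^{1/2}\exp(\frac18\int^t|a-b|^2)$ is a positive local martingale starting at one. Apply the maximal inequality. ∎

The weights $L^i_t$ are proportional to $\exp(\int u^i\cdot dW-\frac12\int|u^i|^2)$. So the *forecast* $a_t$ can be computed without knowing $b$.

*Proof of Proposition 1.*

**Step 1: Geometry.** Let $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. A $d$-dimensional subspace of $\mathbb R^{2d}$ is *Lagrangian* if $z^T\Omega z'=0$ on it. Since $A$ is symmetric, the range $\mathcal L$ of $\mathsf G=\binom IA$ is Lagrangian. Write $N^\downarrow$ for the last $d$ rows of a matrix $N$. We need three facts.

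(a) From any $d\times2d$ matrix $H$ one can compute a Lagrangian subspace $\mathcal L(H)$ whose orthogonal projector $\Pi'$ satisfies $\|\Pi'-\Pi\|_F\le C\|H-\Pi^\downarrow\|_F$ for every Lagrangian projector $\Pi$.

Indeed, $2\Pi-I$ anticommutes with $\Omega$, so it equals $\begin{pmatrix}U&V\\V&-U\end{pmatrix}$ with $U,V$ symmetric. Read estimates of $U,V$ from $H$, symmetrize them, and form the corresponding matrix $N$. Then $\Omega$ exchanges the positive and negative spectral subspaces of $N$ and preserves its kernel. Let $\mathcal L(H)$ be the positive subspace plus a Lagrangian subspace of the kernel. The matrix $2\Pi'-I$ is a nearest symmetric involution to $N$, and the triangle inequality gives (a).

(b) If the columns of $W$ are an orthonormal basis of a Lagrangian subspace, then $[W,-\Omega W]^T$ is orthogonal, preserves the form $\Omega$, and maps that subspace to $\mathbb R^d\times\{0\}$.

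(c) An invertible matrix $\Delta$ multiplies the Frobenius distance between the projectors of two $d$-dimensional subspaces $\mathcal U,\mathcal V$ by at most its condition number. This holds because the distance is $\sqrt2\|(I-\Pi_{\mathcal U})\Pi_{\mathcal V}\|_F$ and

$$(I-\Pi_{\Delta\mathcal U})\Pi_{\Delta\mathcal V}=(I-\Pi_{\Delta\mathcal U})\,\Delta\,(I-\Pi_{\mathcal U})\Pi_{\mathcal V}\,\Delta^{-1}\Pi_{\Delta\mathcal V}.$$

**Step 2: Plans.** Put $J=\lceil3K\rceil$, $\delta=2^{-J/2}\le e^{-K}$ and $\Delta_s=\operatorname{diag}(I,\sqrt{1+s}\,I)$. A *plan* is a sequence $H_0,\dots,H_{J-1}$ of $d\times2d$ matrices with entries in $d^{-1}\mathbb Z\cap[-1,1]$. It determines coordinate changes

$$R_0=\sqrt2\operatorname{diag}(I,\delta I),\qquad R_{j+1}=O_j\Delta_1R_j,$$

where $O_j$ is the rotation (b) for the subspace $\Delta_1\mathcal L(H_j)$.

For $t=j+s$ with $0\le s<1$, and also for $j=0$ with $-1\le s<0$, put

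$$R_t=\Delta_sR_j,\qquad V_t=R_j^\downarrow,\qquad M_t=R_t^TR_t,\qquad\Gamma_t=\mathsf G^TM_t\mathsf G .$$

Then $M_t$ is continuous on $[-1,J]$, $\dot M_t=V_t^TV_t$, and $M_{-1}=\operatorname{diag}(2I,0)$.

For $t\ge0$ let $\Pi_t$ project onto the Lagrangian subspace $R_t\mathcal L$, and put $e_j=\|\Pi_j^\downarrow\|_F^2$. This is half the squared distance from $\Pi_j$ to the projector onto $\mathbb R^d\times\{0\}$. By Step 1,

$$e_0\le\delta^2\|A\|_F^2\le1,\qquad e_{j+1}\le C\|H_j-\Pi_j^\downarrow\|_F^2 .\tag{5}$$

We have $\Pi_t=R_t\mathsf G\Gamma_t^{-1}\mathsf G^TR_t^T$. So $\ln\det\Gamma_t$, which is concave on $[j,j+1]$, has right derivative $e_j$ at $j$. As $\Gamma_0/2=I+\delta^2A^2$,

$$\ln\det(\Gamma_{j+1}/2)\le1+e_0+\dots+e_j .\tag{6}$$

The choice of $\delta$ gives $R_J^T\Omega R_J=2\Omega$. Thus $M_J/2$ is positive definite and preserves $\Omega$. If its blocks are $\begin{pmatrix}N_1&N_2\\N_2^T&N_3\end{pmatrix}$, then $N_2^TN_3=N_3N_2$ and $N_1N_3-N_2^2=I$. Put $P=N_3^{-1}$ and $\hat A=-PN_2^T$. Then $\hat A$ is symmetric, and for $z=(x,\xi)$,

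$$\tfrac12z^TM_Jz=x^TPx+(\xi-\hat Ax)^TP^{-1}(\xi-\hat Ax).$$

Since $M_J\succeq M_{-1}$, we have $P\succeq I$. In particular, the lower right block of every $M_t$ is at most $2I$.

The algorithm outputs $\hat A$. With $E=A-\hat A$ we have $\Gamma_J/2=P+EP^{-1}E$, and

$$\det(I+E^2)\le\det(P+E^2)=\det P\,\det(I+EP^{-1}E)\le\det(\Gamma_J/2)^2 .$$

By (6), it suffices to find a plan with $\sum_{j<J}e_j\le CK$.

**Step 3: Experts.** An *expert* draws a pair $Z=(X,\Xi)$, a uniform $s\in[0,1)$, and $\nu$ conditionally independent replicas. Each replica consists of:

- an observation $y=X+N$, with $N\sim\gamma$;
- a Brownian motion $B$ in $\mathbb R^d$, started at time $-1$;
- $n$ independent pairs $Z^1,\dots,Z^n$ from the conditional law of $Z$ given $y$.

The last are obtained by running the procedure on draws from the normal law with mean $y/2$ and covariance $I/2$.

Given a plan, each replica forms the process $dW=V_tZ\,dt+dB$, the likelihoods

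$$\ell_t(z)=\exp\Big(\int_{-1}^tVz\cdot dW-\frac12\int_{-1}^t|Vz|^2\Big),$$

and the forecast $a_t=\sum_i\ell_t(Z^i)V_tZ^i/\sum_i\ell_t(Z^i)$. For $t\ge0$ it also forms

$$c_t=R_t^{-T}\Big((y,0)+\int_{-1}^tV^TdW\Big).$$

In round $j$ the expert regresses $\sqrt{1+s}\,a_{j+s}$ on $c_{j+s}$ across its replicas, by least squares without intercept. This gives a $d\times2d$ matrix $H$. Its *prediction* $o_j$ is the last $d$ rows of the projector onto $\Delta_s^{-1}\mathcal L(H)$. The prediction depends on the plan only through $H_0,\dots,H_{j-1}$, and uses only $O(J)$ increments of each Brownian motion.

**Step 4: An expert is often accurate.** Fix $D\ge K$, a plan, and $j<J$ with $e_0+\dots+e_j\le D$. We claim that for $\nu=\lceil Cd^2J\rceil$ and $n=\lceil(\nu e^D)^C\rceil$,

$$P\Big(\sum_{i\le j}\|o_i-\Pi_i^\downarrow\|_F^2\le C_1K\Big)\ge e^{-K}/2,\tag{7}$$

where $C_1$ is absolute and does not depend on $D$.

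Consider one replica up to time $j+1$, with law $\mathbb P$, and write $\ell=\ell_{j+1}$. Let $\mathbb Q$ be the law under which $W$ is driven by $Z^*=\mathsf GX$ in place of $Z$.

Under $\mathbb Q$, the posterior of $X$ given $y$, the $Z^i$ and the path up to time $t\ge0$ has density proportional to $\exp(-\frac12|R_t\mathsf Gx-c_t|^2)$. In the filtration of these observations, the innovation representation is $dW=b\,dt+d\tilde B$, where $b_t$ is the posterior mean of $V_tZ^*$. Thus

$$b_{i+s}=\Pi_{i+s}^\downarrow c_{i+s}/\sqrt{1+s}.\tag{8}$$

Let $\bar\ell$ be the $\mathbb Q$-density of $W$ given $y$, relative to Wiener measure. Lemma 2 applies under $\mathbb Q$ with $u^i=VZ^i$ and $\bar L=\frac1n\sum_i\ell(Z^i)/\bar\ell$.

The ratio $\lambda=d\mathbb P/d\mathbb Q=\ell(Z)/\ell(Z^*)$ satisfies $\mathbb E_{\mathbb Q}[\lambda^2\mid Z]\le e^{2K}$ on $\mathcal S$, by the bound on the lower right block of $M_t$. So for every event $\mathcal B$,

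$$\mathbb P(\mathcal B\mid\mathcal S)\le e^{2K}\mathbb Q(\mathcal B)^{1/2}.\tag{9}$$

Next we bound $\bar L$ from below. The ratio $\ell(Z^*)/\bar\ell$ is the posterior density of $X$ divided by its density given $y$. Diagonalizing $\Gamma_{j+1}$ and integrating shows that its $\mathbb Q$-mean is $\det(\Gamma_{j+1}/2)$, which is at most $e^{1+D}$ by (6). Since $\mathbb E_{\mathbb Q}\lambda=1$, for any $\kappa>0$,

$$\mathbb Q(\ell(Z)>\kappa\bar\ell)\le(1+e^{1+D})\kappa^{-1/2}.\tag{10}$$

With $y$ and $W$ fixed, let $\tilde\ell$ be the mean of $\ell(Z^1)1_{\{\ell(Z^1)\le\kappa\bar\ell\}}$. Integrating over $Z$ given $y$, and then over $y$ and Wiener measure, gives

$$\mathbb P\big(\ell(Z)\le\kappa\bar\ell,\ \tilde\ell<e^{-x}\bar\ell\big)=\int\tilde\ell\,1_{\{\tilde\ell<e^{-x}\bar\ell\}}\le e^{-x}.\tag{11}$$

When $\tilde\ell\ge e^{-x}\bar\ell$, Chebyshev's inequality over the $Z^i$ gives $\bar L\ge e^{-x}/2$, except with conditional probability $4\kappa e^x/n$.

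Let $\mathcal J=\int_{-1}^{j+1}|a-b|^2$ and $x_*=4K+2\ln(100\nu)$. Choose first $\kappa$ and then $n$ as sufficiently large fixed powers of $\nu e^D$. Lemma 2 and (9)–(11) give, for $0\le x\le x_*$,

$$\mathbb P(\mathcal J>12x+3\mid\mathcal S)\le e^{2K-x/2}+e^{K-x}+\frac1{100\nu}\le3e^{2K-x/2}.$$

Condition on $\mathcal S$. With probability at least $0.97$, no replica has $\mathcal J>12x_*+3$. The mean of $\mathcal J$ truncated at that level is at most $CK$. Apply Markov's inequality, first over the replicas and then over the independent time $s$. With probability at least $0.7$, the replica average of $\sum_{i\le j}|a_{i+s}-b_{i+s}|^2$ is at most $CK$.

Given $Z$ and $s$, the replicas of $c_t$ are independent Gaussian vectors with covariance

$$R_t^{-T}\big(M_t-\operatorname{diag}(I,0)\big)R_t^{-1},$$

which lies between $I/2$ and $I$. Their sample covariance has mean squared Frobenius error at most $Cd^2/\nu$. So with probability at least $0.9$, their empirical second moment is at least $I/4$ at every time $i+s$, $i\le j$. By (8), the squared Frobenius errors of the regressions then sum to at most $CK$. Facts (a) and (c) now give (7).

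**Step 5: Choosing the plan.** Draw a panel of $\lceil Cd^3Je^K\rceil$ independent experts. There are at most $J(2d+1)^{2d^2J}$ pairs of a plan and an index $j$. By Chernoff's bound, with probability at least $1/2$ the panel has the following property. For *every* such pair with $e_0+\dots+e_j\le D$, a fraction at least $e^{-K}/4$ of the experts satisfy the inequality in (7). Fix such a panel.

The algorithm picks one expert $\iota$ uniformly. In round $j$ it generates a new matrix-valued process $dW=o_j^\iota\,dt+dB$ on $[j,j+1]$. It computes the forecast $\bar o_t$ of Lemma 2, with the predictions of all the experts as the $u^i$. It averages $\bar o_t$ over $100dJ$ independent uniform times in $[j,j+1]$ and rounds the entries to obtain $H_j$.

For the analysis, let $\mathbb Q'$ be the law under which the drift in round $j$ is $\Pi_j^\downarrow$ instead. This drift is determined by $H_0,\dots,H_{j-1}$. All drifts are bounded, so by Girsanov's theorem the actual law has density $\bar L_J$ relative to $\mathbb Q'$. With $\mathbb Q'$-probability at least $1/2$, the following all hold.

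1. The conclusion of Lemma 2 holds with $x=3$.
2. All but a fraction $e^{-K}/8$ of the experts satisfy $\ln L_t^i\ge-\int_0^t\|o^i-\Pi^\downarrow\|_F^2-K-\ln80$ for all $t$. Here $o^i$ and $\Pi^\downarrow$ are held constant in each round.
3. Each $H_j$ is within Frobenius distance $2$ of $\int_j^{j+1}\bar o_t\,dt$.

For item 2, apply the maximal inequality to the exponential martingale with integrand $\Pi^\downarrow-o^i$, and then Markov's inequality over the experts. For item 3, use $\|\bar o_t\|_F^2\le d$ and Chebyshev's inequality. The three failure probabilities are at most $0.05$, $0.1$ and $0.01$.

On this event, suppose $e_0+\dots+e_j\le D$. The panel property and item 2 give $\bar L_{j+1}\ge e^{-(C_1+2)K}/640$. Items 1 and 3, with (5), then give

$$e_0+\dots+e_{j+1}\le C_2K,$$

where $C_2\ge1$ does not depend on $D$. Take $D=C_2K$. By induction, $\sum_je_j\le D$ and $\bar L_J\ge e^{-CK}$ throughout the event. Its actual probability is therefore at least $e^{-CK}/2$. ∎

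### D. Proof of Theorem 1, Part i

Call $\psi=e^{i(x^TEx/2+\beta\cdot x)}$ *$K$-small* if $\|E\|_{op}\le1/4$, $\|E\|_F^2\le K$ and $|\beta|^2\le K$.

**Lemma 3.** Let $\psi$ be $K$-small and $m=\lceil CK\rceil$. There are a number $|c_0|\le1$ and a complex polynomial $Q$ of degree at most two such that

$$\Big\|\psi-c_0\sum_{j=0}^m\frac{\mathcal W(Q^j)}{j!}\Big\|\le\frac{e^{-K}}2,$$

and $\|QF\|_*\le4m\|F\|_*$ whenever $\deg F\le2m-2$.

*Proof.* The Hermite coefficients of $\psi$ are the Taylor coefficients of $\mathbb E\psi(X+w)=c_0e^{Q(w)}$. Here $c_0=\mathbb E\psi$ and

$$Q(w)=\tfrac i2w^TE(I-iE)^{-1}w+i\,w^T(I-iE)^{-1}\beta .$$

Rotate so that the quadratic part is $Q_2=\frac12\sum\lambda_aw_a^2$, where $|\lambda_a|\le1/4$ and $\sum|\lambda_a|^2\le K$. As operators,

$$Q_2^*Q_2-Q_2Q_2^*=\sum|\lambda_a|^2(w_a\partial_a+\tfrac12).$$

So the norm $t_n$ of $Q_2$ on homogeneous polynomials of degree $n$ satisfies $t_n^2\le t_{n-2}^2+n/16+K/2$, with $t_n=0$ for $n<0$. The linear part has norm at most $\sqrt{(n+1)K}$ there. Hence

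$$\|QF\|_*\le(0.4j+3\sqrt{jK})\|F\|_*\qquad(\deg F\le2j-2).$$

Successive norms $\|Q^j/j!\|_*$ therefore have ratio at most $0.4+3\sqrt{K/j}$. This is at most $1/2$ for $j\ge900K$, and the product of the earlier ratios is at most $e^{CK}$. Both claims follow. ∎

**Lemma 4.** Suppose $\|g\|\le1$, $\Lambda(E)\le K$ and $|\langle g,e^{i(x^TEx/2+b\cdot x)}\rangle|\ge e^{-K}$. Let $E_2$ be the spectral part of $E$ with eigenvalues in $[-1/4,1/4]$. Then $\|E_2\|_F^2\le2K$, and some $\xi$ with $\xi^T(I+E^2)^{-1}\xi\le CK$ satisfies

$$|\langle g,e^{i(x^TE_2x/2+(b+\xi)\cdot x)}\rangle|\ge e^{-CK}.$$

*Proof.* The bound on $\Lambda(E)$ gives $\|E_2\|_F^2\le2K$, and shows that $E_1=E-E_2$ has rank $r\le17K$. We may assume $r\ge1$. Let $t$ be the component of $x$ in the range of $E_1$, and let $\varphi$ be the standard normal density there. Put

$$\chi(t)=\int_{|v|^2\le C_3K}\varphi(t-v)\,dv .$$

For large $C_3$, a chi-square tail bound gives $\|1-\chi\|\le e^{-K}/2$. So we may multiply the phase by $\chi$, losing at most $e^{-K}/2$ in the correlation.

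Write $\varphi(t-v)e^{it^TE_1t/2}=\int k_v(\xi)e^{i\xi\cdot t}d\xi$. By (3), $|k_v|$ is $(2\pi)^{-r/2}e^{\Lambda(E_1)/4}$ times the normal density with mean $E_1v$ and covariance $I+E_1^2$. The ball of integration has volume at most $(2\pi)^{r/2}e^{C_3K/2}$.

Draw $v$ uniformly from the ball and $\xi$ from this normal law. The absolute correlation in the conclusion then has mean at least $e^{-CK}$, and it never exceeds one. Finally, $|(I+E^2)^{-1/2}\xi|$ is at most $|v|$ plus the length of a standard normal vector in $\mathbb R^r$. Restricting its square to a sufficiently large multiple of $K$ removes at most half the mean. ∎

Fix a heavy $q$ with coefficients $A,b$, and let $K=\ln(4/\epsilon^2)$. By (F2), the function $g_0=g^M/M$ with $M=2/\epsilon$ has an oracle bounded by one and $|\langle g_0,e^{iq}\rangle|\ge e^{-K}$. Put

$$g_h(x)=g_0\Big(\frac{x+h}{\sqrt2}\Big)\overline{g_0\Big(\frac{x-h}{\sqrt2}\Big)} .$$

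Two queries give a bounded oracle for $g_h$. For independent $x,h\sim\gamma$ the two arguments are independent, so

$$e^{-2K}\le|\langle g_0,e^{iq}\rangle|^2=\mathbb E_h\,e^{-i\sqrt2\,b\cdot h}\langle g_h,e^{iAh\cdot x}\rangle .$$

By (F1) and Markov's inequality, a set of $h$ of measure at least $e^{-2K}/4$ has both $|\langle g_h,e^{iAh\cdot x}\rangle|\ge e^{-3K}$ and $|Ah|\le e^{3K}$. So the procedure that applies Lemma 1 to $g_h$ meets the hypothesis of Proposition 1, with $CK$ in place of $K$. With probability at least $e^{-CK}$ we obtain $\hat A$ with $\Lambda(E)\le CK$, where $E=A-\hat A$.

Apply Lemma 4 to $g_1=ge^{-ix^T\hat Ax/2}$. The resulting $\xi$ has $|b+\xi|\le e^{CK}$. Truncate and rescale $g_1$ by (F2), and replace $e^{ix^TE_2x/2}$ by a polynomial of degree at most $CK$ using Lemma 3. Lemma 1 now gives, with probability at least $e^{-CK}$, a vector with $|\hat\beta-b-\xi|^2\le CK$.

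Put $\hat q=\frac12x^T\hat Ax+\hat\beta\cdot x$. By (3) and Lemma 4, with probability at least $e^{-CK}$,

$$|\langle e^{i\hat q},e^{iq}\rangle|\ge e^{-CK}\quad\text{and}\quad|\langle g,e^{i\hat q}\psi\rangle|\ge e^{-CK}\ \text{ for some $CK$-small }\psi .\tag{12}$$

The algorithm does not depend on $q$. Thus there is $\theta=e^{-CK}$ with $\mathbb E|\langle e^{i\hat q},e^{iq}\rangle|^2\ge2\theta$ for every heavy $q$. List the outputs of $\lceil10/\theta^2\rceil$ independent runs. The rank one projectors onto the listed phases have Hilbert–Schmidt norm one. So with probability at least $0.9$ their average is within $\theta$ of its mean in that norm. Then, for all heavy $q$ at once, the list average of $|\langle e^{i\hat q},e^{iq}\rangle|^2$ is at least $\theta$. ∎

### E. Proof of Theorem 1, Part ii

Make one run and suppose (12) holds. Let $h=\overline{g^M}e^{i\hat q}$, where $M=e^{CK^2}$ will be fixed last. The choice of $M$ affects the sampling cost but none of the correlation bounds below. After enlarging $K$ by a constant factor, $\|h\|\le1$ and $|\mathbb Eh\psi|\ge e^{-K}$ for a $K$-small $\psi$.

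Write $z=x+iy$ and $\mathcal I(F)=\mathbb E\,h(x)F(z)$. Take $Q,m$ from Lemma 3 and put $Q_0=Q/(4m)$. Since $(4m)^j/j!\le e^{4m}$, some $j\le m$ has

$$|\mathcal I(Q_0^j)|\ge e^{-CK}.\tag{13}$$

Guess $j$ at random. If $j=0$, return $\hat q$.

**Step 1: A form of small trace.** Let $z'=x'+iy'$ be an independent copy of $z$. For polynomials $F,H$,

$$\mathcal I(FH)=\mathbb E\,h\Big(\frac{x+x'}{\sqrt2}\Big)F(\sqrt2z)H(\sqrt2z').$$

To see this, take $F=e^{a\cdot z}$ and $H=e^{a'\cdot z}$ with $a,a'$ real. Both sides equal $\mathbb Eh(x+a+a')$, and we differentiate at zero. Define

$$\mathcal H(F)=\mathbb E_{x'}\Big|\mathbb E_z\,h\Big(\frac{x+x'}{\sqrt2}\Big)F(\sqrt2z)\Big|^2 .$$

For $\deg H\le2m$, the Cauchy–Schwarz inequality gives

$$|\mathcal I(FH)|\le2^m\mathcal H(F)^{1/2}\|H\|_* .\tag{14}$$

The kernel $h((x+x')/\sqrt2)$ has Hilbert–Schmidt norm at most one. So on polynomials of degree at most $2m$, the trace of $\mathcal H$ relative to $\|\cdot\|_*$ is at most $4^m$.

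**Step 2: Sequential truncation.** Let $\Phi_0=(1)$ and $0<\delta<1$. Suppose a column $\Phi_{k-1}$ of polynomials of degree at most $2k-2$ has been built. For a row $u$ of complex polynomials of degree at most two, put

$$\mathcal N(u)=\|u\Phi_{k-1}\|_*^2+\sum_a\|u_a\|_*^2 .$$

By sampling, estimate the Hermitian forms $\mathcal N(u)$ and $\mathcal H(u\Phi_{k-1})$ to within $\frac\delta4\mathcal N(u)$, uniformly in $u$. In an $\mathcal N$-orthonormal basis, each sampled matrix entry has variance at most $M^4e^{Cm}$ by (F4). So failure probability $1/(2m)$ costs a number of queries polynomial in $d,M,e^m,1/\delta$ and the length of $\Phi_{k-1}$.

Diagonalize the second estimate relative to the first. Let the rows of $P_k$ be the orthonormal eigenvectors with eigenvalue at least $\delta$, and set $\Phi_k=P_k\Phi_{k-1}$. On the span of these rows, $\mathcal H(u\Phi_{k-1})\ge\frac\delta2\mathcal N(u)$. By the trace bound there are at most $2\cdot4^m/\delta$ rows. Every entry of $P_k$ has squared $*$-norm at most $4/3$, and $\|v\Phi_k\|_*^2\le\frac43|v|^2$ for every scalar row $v$.

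For the analysis, start from $v_0=1$. Decompose $Q_0v_{k-1}=v_kP_k+u_k'$, orthogonally for the estimated $\mathcal N$. Lemma 3 gives $\mathcal N(Q_0v_{k-1})\le\frac73|v_{k-1}|^2$. Hence $|v_k|^2\le3^k$ and $\mathcal H(u_k'\Phi_{k-1})\le2\delta\,3^k$. Also

$$Q_0^j=v_j\Phi_j+\sum_{k=1}^j(u_k'\Phi_{k-1})\,Q_0^{j-k},\qquad\|Q_0^{j-k}\|_*\le1 .$$

Take $\delta=e^{-CK}$ with $C$ large. By (13) and (14), some entry $F$ of $\Phi_j=P_j\cdots P_1$ has $|\mathcal I(F)|\ge e^{-CK}$.

**Step 3: A single phase.** That entry is a sum of at most $e^{CK^2}$ products of $j$ matrix entries. Split each factor, as a function of $(x,y)$, into real and imaginary parts. Then use

$$j!\,p_1\cdots p_j=\mathbb E_{s\in\{\pm1\}^j}\,s_1\cdots s_j\Big(\sum_ks_kp_k\Big)^j .$$

This gives at most $e^{CK^2}$ explicit real quadratics $p(x,y)$, each of norm at most $Cj$. One of them has $|\mathbb Eh(x)p^j|\ge e^{-CK^2}$. Guess it at random.

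Let $L=CK^3$. Let $u$ have period $4L$, with $u(s)=s^j$ on $[-L,L]$ and $u(s)=(2L-s)^j$ on $[L,3L]$. By (F4),

$$\|p^j-u(p)\|\le2\|p^j1_{\{|p|>L\}}\|\le(Cj^2)^je^{-cL/j}.$$

So $|\mathbb Eh\,u(p)|\ge e^{-CK^2}$. By (F5), one of at most $e^{CK^2}$ explicit values $|t|\le e^{CK^2}$ has $|\mathbb Eh\,e^{itp}|\ge e^{-CK^2}$.

Guess $t$, draw $y\sim\gamma$, and return $\tilde q=\hat q+tp(\cdot,y)$. By (F1) and Markov's inequality, with overall probability at least $e^{-CK^2}$ we have $|\langle g^M,e^{i\tilde q}\rangle|\ge e^{-CK^2}$ and $\operatorname{Var}\tilde q\le e^{CK^2}$. Choose $M$ so that $1/M$ is at most half this correlation bound, and apply (F2). ∎

### F. Proof of Theorem 2

Let $f^*=1_{\{|x|^2\le d\}}$, with Hermite weights $w_n$. These vanish for odd $n$. The assumed range of $\epsilon$ forces $d$ to be large.

*The spectrum.* Take independent $U,V\sim\gamma$ and let $X_\pm=aU\pm\sigma V$, where $a^2+\sigma^2=1$ and $\sigma\le1/2$. Split $V$ into a coordinate $V_1$ along $U$ and a perpendicular part $V_\perp$. Then

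$$|X_\pm|^2=(a|U|\pm\sigma V_1)^2+\sigma^2|V_\perp|^2,$$

and $|U|,V_1,|V_\perp|$ are independent. Put $s=(d-\sigma^2|V_\perp|^2)_+^{1/2}$.

If $f^*(X_+)\ne f^*(X_-)$, then $\big|a|U|-s\big|\le\sigma|V_1|$. This has probability at most $C\sigma$, because $|U|$ has density at most one. Conversely, with probability at least $c$ we have $1\le|V_1|\le2$ and $|s/a-\sqrt d|\le C$. The density of $|U|$ is then at least $c$ near $s/a$, and $\big|a|U|-s\big|<\sigma$ forces disagreement. So the disagreement probability is of order $\sigma$.

By (F3), with $2\sigma^2=1/k$,

$$ck^{-1/2}\le\sum_nw_n\min(1,n/k)\le Ck^{-1/2}\qquad(k\ge2).$$

Thus $\sum_{n\ge k}w_n\le Ck^{-1/2}$ and $\sum_{n\le k}nw_n\le Ck^{1/2}$. Using the lower bound at $Bk$, for a large absolute constant $B$, gives

$$\sum_{k\le n\le B^2k}w_n\ge ck^{-1/2}.\tag{15}$$

*Upper bound.* Truncation at degree $k=\lceil C/\epsilon^2\rceil$ has squared error at most $\epsilon$. Powers of linear forms span the polynomials, so $\binom{d+k}k$ ridge functions suffice.

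*Lower bound.* We use the classical rank (catalecticant) argument. Fix $n=2j\le d$. Under $\mathcal W^{-1}$, the degree $n$ component of $f^*$ is a multiple of $F=(w\cdot w)^j$. That of a ridge function is a multiple of $(a\cdot w)^n$.

The substitution $w=(u+v)/\sqrt2$ preserves $\|\cdot\|_*$. Regard a polynomial in $(u,v)$ as a matrix between the two polynomial spaces, with that norm as its Frobenius norm. Each ridge function then gives rank at most $n+1$.

The matrix of $F$ commutes with rotations, so it splits according to spherical harmonic degree $l\le j$. Let $\pi_l$ be the fraction of its squared norm in part $l$. Each singular value there has multiplicity at least $\binom dl$, since the multilinear monomials of degree $l$ are harmonic.

Let $L_{ab}=u_a\partial_{u_b}-u_b\partial_{u_a}$, so that $-\sum_{a<b}L_{ab}^2$ equals $l(l+d-2)$ on part $l$. With $w'=(u-v)/\sqrt2$, rotation invariance gives $L_{ab}F=\frac12(w_a'\partial_bF-w_b'\partial_aF)$. Since $\sum_a\|\partial_aF\|_*^2=n\|F\|_*^2$,

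$$\sum_l\pi_l\,l(l+d-2)=(d-1)j/2 .$$

It follows that $\sum_l\pi_ll\ge j/4$, and so $\sum_{l\ge j/8}\pi_l\ge1/8$. For $j/8\le l\le j$ the multiplicities are at least $(d/j)^{j/8}$. By the Eckart–Young theorem, if

$$T(n+1)\le\tfrac1{16}(d/j)^{j/8},$$

then every sum of $T$ ridge functions has squared error at least $w_n/16$ in degree $n$.

Suppose $k\ge C$, $d\ge2B^2k$ and $T\le(d/(B^2k))^{k/32}$. Then the last condition holds for every even $n\in[k,B^2k]$. By (15), the total squared error is at least $ck^{-1/2}$. Take $k$ to be a sufficiently small multiple of $\epsilon^{-2}$. ∎

### G. Proof of Theorem 3

*Finding one unit.* Let $g=f^*-f_0$, where $f_0$ is known and $\|g\|\le1$. The oracle $(Y-f_0(x))/\sqrt2$ has second moment at most one. Suppose $|\langle g,1_{\{p>0\}}\rangle|>\epsilon/2$ for a quadratic $p$, normalized so that $\|p\|=1$.

Put $a=c\epsilon^4$ and $L=C/\epsilon$. Let $u$ be continuous with period $4L$, equal to zero on $[-L,0]$, equal to one on $[a,L]$, and linear on $[0,a]$ and $[L,3L]$. By (F4), $\|u(p)-1_{\{p>0\}}\|\le\epsilon/4$. By (F5), $|\langle g,e^{itp}\rangle|\ge\epsilon^C$ for some $|t|\le\epsilon^{-C}$.

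Theorem 1(ii) therefore supplies, with probability at least $\tau=\epsilon^{C\ln(1/\epsilon)}$, a quadratic $\tilde q$ with variance at most $\tau^{-2}$ and $|\langle g,e^{i\tilde q}\rangle|\ge\tau$.

Drop the constant term and diagonalize. Then $\tilde q$ is a sum of $d$ univariate quadratics in orthonormal directions, with coefficients at most $C/\tau$. Approximate each to $L_2$ error $\tau/(2d)$ by a staircase with $(d/\tau)^C$ steps. Their sum $S$ has the form (1), with $\|S-\tilde q\|\le\tau/2$ and $|S|\le L'=(d/\tau)^C$. So $|\langle g,e^{iS}\rangle|\ge\tau/2$, and

$$e^{iS}=e^{-iL'}+i\int_{-L'}^{L'}e^{is}\phi(S-s)\,ds .$$

Draw $s$ uniformly from $[-L'-1,L']$. The mean of $|\langle g,\phi(S-s)\rangle|$ is at least $\tau/(4L'+2)$. By (F1), there is

$$\eta=d^{-C}\epsilon^{C\ln(1/\epsilon)}\le\epsilon/10$$

such that, with probability at least $\eta$, the whole procedure produces a second layer unit whose absolute correlation with $g$ is at least $\eta$.

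*Fitting the network.* Start from $f_0=0$. In round $t$, run the procedure $\lceil C\eta^{-1}\ln(1/\eta)\rceil$ times on $g_t=f^*-f_t$. The candidates are the resulting units with both signs, together with $-f_t/2$. Estimate their inner products with $g_t$ to within $\eta/4$. If some candidate $h$ has estimate at least $3\eta/4$, set $f_{t+1}=f_t+\eta h/2$. Otherwise stop. Allow at most $4/\eta^2$ updates.

Every iterate has the form (2), with $\sum|c_i|\le2/\eta$. By Hoeffding's inequality, $\eta^{-C}$ further queries make all the estimates accurate. We may thus arrange that the probability of any failed estimate or search is at most $\eta^4$. The total cost is $(d/\eta)^C$.

Suppose nothing fails. By induction, $\|g_t\|\le1$, every candidate has norm at most one, and each update lowers $\|g_t\|^2$ by at least $\eta^2/4$. So the stopping rule is reached. At that point,

$$\langle g_t,f_t\rangle\ge-2\eta,\qquad|\langle g_t,1_{\{p>0\}}\rangle|\le\epsilon/2\quad\text{for every quadratic }p .$$

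Hence, for every $f$,

$$\|f^*-f\|^2\ge\|g_t\|^2+2\langle g_t,f_t-f\rangle\ge\|g_t\|^2-4\eta-\epsilon V_f .$$

Failure adds at most $\eta^4(1+2/\eta)^2\le9\eta^2$ to the risk. This proves (4). ∎

## IV. Conclusions

With chosen inputs and Gaussian measure, the heavy quadratic phases of a function can be located in polynomial time, with a list size and accuracy free of the dimension. This yields a two hidden layer estimator that competes with every convex combination of ellipsoids. It runs in polynomial time at accuracies that no single hidden layer network of polynomial size can reach.

The estimator's cost in $1/\epsilon$ is quasi-polynomial, and it uses more observations than the exhaustive search of [1]. The loss arises in Step 3 of Section III-E, where one phase is extracted from a product of matrices. We have not determined whether that step can be made polynomial.

## References

[1] G. H. L. Cheang and A. R. Barron, "Estimation with two hidden layer neural nets," *Proc. IJCNN*, 1999.

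[2] G. H. L. Cheang and A. R. Barron, "A better approximation for balls," *J. Approx. Theory*, vol. 104, 2000.

[3] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions," *Comput. Complexity*, vol. 20, 2011.

[4] L. Pesenti, L. Slot and M. Wiedmer, "Agnostic learning in (almost) optimal time via Gaussian surface area," arXiv:2603.06027.

[5] I. Diakonikolas, D. M. Kane and L. Ren, "Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals," *Proc. ICML*, 2023.

[6] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis, "Agnostically learning multi-index models with queries," arXiv:2312.16616.

[7] A. Liu, "Provably extracting the features from a general superposition," arXiv:2512.15987.

[8] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," *Proc. STOC*, 1989.

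[9] M. Tulsiani and J. Wolf, "Quadratic Goldreich–Levin theorems," arXiv:1105.4372.

[10] J. Briët and D. Castro-Silva, "A near-optimal quadratic Goldreich–Levin algorithm," arXiv:2505.13134.

[11] S. Arunachalam, A. Dutt, S. Grewal and A. Gupte, "Marton's conjecture in polynomial time," arXiv:2609.20771.

[12] A. Arulandu, S. Chen, Z. Chen, J. Li and E. Ma, "Finding Gaussian structure in bosonic states," arXiv:2610.06810.

[13] I. Safran and O. Shamir, "Depth-width tradeoffs in approximating natural functions with neural networks," arXiv:1610.09887.

[14] I. Safran, R. Eldan and O. Shamir, "Depth separations in neural networks: What is actually being separated?" arXiv:1904.06984.

[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[16] Y. Yang and A. R. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

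[17] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Info. Thy.*, vol. 56, 2010.

[18] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, 2011.

[19] A. Bakshi *et al.*, "Learning the closest product state," arXiv:2411.04283.

[20] W. S. Lee, P. L. Bartlett and R. C. Williamson, "Efficient agnostic learning of neural networks with bounded fan-in," *IEEE Trans. Info. Thy.*, vol. 42, 1996.

[21] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[22] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.
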